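# Mutual exclusivity compensates for Weber's law in cross-situational lexicon acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner who counts word-object co-occurrences and picks referents in proportion to the counts, as Weber's law suggests, never acquires the lexicon. It has been conjectured that mutual exclusivity makes up for this limitation. We prove that it does. Our learner chooses by Weber's rule, rejects interpretations in which two words claim the same object, reinforces the remaining ones, and forgets at rate $\eta$. For every sequence of scenes of at most $C+1$ words and their objects, its expected number of errors on any word, over an infinite lifetime, exceeds that of the ideal learner by at most $\frac{C+1}{\eta}\log_2\frac{4(C+1)}{\eta}$, whatever the size of the lexicon. Without mutual exclusivity the excess can grow linearly in time. Applied to stored counts with no new data, the same mechanism converges to the Bayesian posterior. In a large uniform lexicon it removes exactly one confounder per round, and it tolerates any noise below the critical level. The proofs rest on a contraction inequality for permanents of positive semidefinite matrices.

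## I. Introduction

A word heard in a single situation has many possible referents, but only the correct one recurs whenever the word is used. Adults can exploit this regularity [1], and the time an idealized learner needs to do so is well understood [2–4]. The idealized learner, however, can always tell which of two associations is the stronger, however close they are.

Tilles and Fontanari [4] examined what happens when this ability is withdrawn. Guided by Weber's law, they let the learner pick an object with probability proportional to its association with the word, which is Luce's choice rule [5]. If each word is accompanied by $C$ confounders, the accuracy of a learner who only counts then stays at $1/(C+1)$ forever. Their simulations showed that forgetting repairs part of the damage. They closed with the conjecture that mutual exclusivity, the assumption that different words name different objects [6], serves to compensate for Weber's law.

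Later theory has not addressed this conjecture. Reisenauer, Smith and Blythe [7] obtained learning times under mutual exclusivity for a learner who eliminates wrong meanings irrevocably. Holehouse and Blythe [8] added memory decay and a threshold for elimination. Both works assume independently sampled contexts, and neither learner is bound by a ratio rule. Models that combine ratio rules with competition between associations have been studied mainly by simulation [9–12]. We know of no error bound for such a learner that holds for arbitrary training sequences.

There is good reason to doubt that one exists. A learner who reinforces its own guesses receives no correction, and competition amplifies whichever association happens to be ahead. One would expect some order of presentation to lock in a wrong lexicon.

Here we show that no order does. In the usual experimental design, in which several words are presented together with their objects [1], the matrix of associations always remains positive semidefinite. On such matrices mutual exclusivity acts as a contraction, Eq. (12), and every error uses up part of a finite budget, Eq. (15). Our main result, Eq. (16), is that the learner stays within a bounded number of errors of the ideal learner on every sequence of scenes. We also determine how fast stored counts can be turned into a lexicon without new data, see Eqs. (17), (18) and (20).

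We use the representation of the permanent as an inner product, due to Marcus and Newman [13]. The matrix in Eq. (2) is also classical. It is the growth transformation of Baum and Eagon [14] applied to the permanent, and Bapat and Sunder [15] considered it for positive semidefinite matrices. Related bounds on its entries appear in a recent proof of Chollet's conjecture [16]. To our knowledge the contraction inequality and its dynamical consequences are new.

Section II defines the scenario and the learner. In Sect. III we analyze a single scene, then a single word-object pair, and then the whole lexicon. Section IV treats forgetting and noise, and Sect. V discusses the scope of the results.

## II. Learning scenario and choice rules

There are $N$ words and $N$ objects, labeled so that word $h$ names object $h$. The learner makes no use of these labels. At trial $t$ a *scene* $S_t\subseteq\{1,\dots,N\}$ is presented. The learner hears the words in $S_t$ and sees their objects, with no indication of the pairing. Scenes have at most $k=C+1$ elements and are otherwise arbitrary.

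A scene *separates* $h$ and $i$ if it contains exactly one of them. The *class* $K_h(t)$ consists of all $i$, including $h$, that none of $S_1,\dots,S_t$ separates from $h$. The lexicons consistent with the data are exactly those that permute objects within classes. Under a uniform prior on lexicons, the posterior for the referent of $h$ is therefore uniform on $K_h(t)$. The *ideal learner* has accuracy $1/|K_h(t)|$, and no learner does better on average over that prior.

Our learner keeps a confidence $p_{hi}$ for each word $h$ and object $i$. In a scene $S$, Weber's rule assigns word $h$ to object $i$ with probability

$$W_{hi}=\frac{p_{hi}}{\sum_{j\in S}p_{hj}} .\tag{1}$$

Mutual exclusivity enters as a veto. All words of the scene choose independently by Eq. (1), and the draw is repeated if two of them claim the same object. The accepted interpretation is a permutation $\pi$ of $S$, with probability proportional to $\prod_h p_{h\pi(h)}$. If $A$ is the restriction of $p$ to $S\times S$, then word $h$ is assigned to object $i$ with probability

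$$M[A]_{hi}=\frac{A_{hi}\operatorname{per}A(h|i)}{\operatorname{per}A}.\tag{2}$$

Here $\operatorname{per}A=\sum_\pi\prod_hA_{h\pi(h)}$, and $A(h|i)$ is $A$ without row $h$ and column $i$. The matrix $M[A]$ is doubly stochastic. It does not change when rows or columns of $A$ are multiplied by positive numbers, and equal columns of $A$ give equal columns of $M[A]$.

All confidences start at a common value $p_0>0$. Let $M(t)$ be the matrix (2) for the scene $S_t$ and the confidences $p(t-1)$, padded with zeros outside the scene. Each association is reinforced in proportion to the probability of choosing it, and old confidences decay:

$$p(t)=(1-\eta)\,p(t-1)+\eta M(t),\qquad 0<\eta<1 .\tag{3}$$

Graded reinforcement and proportional decay are used in Refs. [9,10], and Eq. (3) has the form of an online EM algorithm [17]. The *unconstrained* learner uses $W$ in place of $M$. Neither learner ever selects a largest confidence.

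By induction, objects in the same class have equal columns in $p(t)$ and in $M(t)$. For $h\in S_t$ this gives

$$\frac1{|K_h(t)|}-M_{hh}(t)=\frac1{|K_h(t)|}\sum_{i\notin K_h(t)}M_{hi}(t).$$

The expected lifetime excess of errors on word $h$, relative to the ideal learner, is thus at most

$$L_h=\sum_{t\ge1}\ \sum_{i\notin K_h(t)}M_{hi}(t).\tag{4}$$

We call $L_h$ the number of *avoidable errors*. It is the expected number of times that $h$ is assigned to an object already ruled out by the data.

The unconstrained learner can make avoidable errors at a constant rate. Take $Np_0\le1$, so that row sums never exceed 1, and present $\{1,2\}$, then $\{1,3\}$, and then $\{1,2\}$ forever. After two trials the ideal learner knows word 1, whereas $p_{12}\ge\eta(1-\eta)/2$. Every later trial multiplies $p_{11}$ and $p_{12}$ by a common factor, so the error probability never falls below $\eta(1-\eta)/2$.

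## III. Associative learning with mutual exclusivity

Call a matrix *admissible* if it is symmetric and positive semidefinite, with nonnegative entries and a positive diagonal. The initial confidence matrix is admissible. For an admissible matrix we define the *overlap*

$$c_{hi}=\frac{p_{hi}}{\sqrt{p_{hh}\,p_{ii}}}\in[0,1].\tag{5}$$

We will see that no trial can increase any overlap.

### A. Interpreting a single scene

Let $A$ be an admissible $n\times n$ matrix, and write $M=M[A]$ and $m_h=M_{hh}$. A symmetric rescaling changes neither $M$ nor the overlaps. We may therefore assume that $A_{hi}=v_h\cdot v_i$ for unit vectors $v_1,\dots,v_n\in\mathbb R^n$.

Equip the real polynomials in $x\in\mathbb R^n$ with the inner product in which distinct monomials are orthogonal and $\|x^\alpha\|^2=\alpha_1!\cdots\alpha_n!$. Multiplication by the linear form $\ell_v(x)=v\cdot x$ is then adjoint to the directional derivative $\partial_v$. The product rule gives two standard identities, the first by induction on the number of factors:

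$$\langle \ell_{u_1}\cdots\ell_{u_r},\,\ell_{w_1}\cdots\ell_{w_r}\rangle=\operatorname{per}(u_j\cdot w_l)_{j,l\le r},\tag{6}$$

$$\|\ell_vF\|^2=|v|^2\|F\|^2+\|\partial_vF\|^2 .\tag{7}$$

We abbreviate $\ell_{v_j}$ and $\partial_{v_j}$ to $\ell_j$ and $\partial_j$.

By Eq. (6), the numbers $\operatorname{per}A(h|i)$ form the Gram matrix of the polynomials $\prod_{j\ne h}\ell_j$. An entrywise product of positive semidefinite matrices is positive semidefinite, so $M$ is positive semidefinite. The constant vector is an eigenvector of $M$ with eigenvalue 1. Hence $M-J/n$ is also positive semidefinite, where $J$ is the matrix of ones. In particular $M$ is admissible and

$$m_h\ge 1/n .\tag{8}$$

Now fix $h\ne i$. Let $c$ be their overlap in $A$ and $c'$ their overlap in $M$. Let $F$ be the polynomial $\prod_{j\ne h,i}\ell_j$ divided by its norm, and put

$$g_h=\|\ell_hF\|^2,\qquad g_i=\|\ell_iF\|^2,\qquad g=\langle\ell_hF,\ell_iF\rangle,\qquad Z=\|\ell_h\ell_iF\|^2 .$$

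Write $a=(g_h+g_i)/2$ and $\sigma=\sqrt{g_hg_i}\le a$. Equation (6) shows that $g\ge0$ and that

$$m_h=\frac{g_i}{Z},\qquad m_i=\frac{g_h}{Z},\qquad M_{hi}=\frac{cg}{Z},\qquad c'=\frac{cg}{\sigma}.\tag{9}$$

We need two estimates. First, Eq. (7) and the Cauchy–Schwarz inequality give

$$Z=g_h+\|\partial_i(\ell_hF)\|^2\ge g_h+\langle F,\partial_i(\ell_hF)\rangle^2=g_h+g^2 .$$

Averaging with the same bound for $i$ yields

$$Z\ge a+g^2 .\tag{10}$$

Second, apply Eq. (7) to $v=v_h/\sqrt{g_h}-v_i/\sqrt{g_i}$. We have $\|\ell_vF\|^2=2(1-g/\sigma)$ and $|v|^2=2(a-c\sigma)/\sigma^2$. Since $\|\ell_vF\|^2\ge|v|^2$ and $\sigma\le a$,

$$\sigma(\sigma-g)\ge(1-c)\,a .\tag{11}$$

These estimates imply $Z(\sigma-g)\ge(1-c)\,ag$. If $Z\ge\sigma g$, this follows at once from Eq. (11). If $Z<\sigma g$, then Eq. (10) gives $g(\sigma-g)>a$, and so $Z(\sigma-g)\ge g^2(\sigma-g)>ag$.

We multiply this inequality by $c/(\sigma Z)$ and use Eq. (9). Recalling that $M_{hi}=c'\sqrt{m_hm_i}$, we obtain the following result.

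**Contraction inequality.** *If $A$ is admissible, then so is $M[A]$, and for all $h\ne i$*

$$c-c'\ \ge\ (1-c)\,c'\,\frac{m_h+m_i}{2}\ \ge\ (1-c)\,M_{hi}.\tag{12}$$

The overlap thus falls by at least $1-c$ times the probability of the corresponding error, whatever the size of the scene.

### B. Following a single word-object pair

Let $p(0)$ be any admissible matrix. By the previous subsection, Eq. (3) keeps $p(t)$ admissible. The calculation below also covers $\eta=1$, provided that every scene is the whole lexicon.

Fix $h\ne i$ and write $c_t=c_{hi}(t)$. If $S_t$ contains neither word, then $c_t=c_{t-1}$. If it contains only one of them, say $h$, then

$$c_t=c_{t-1}\sqrt{1-\eta M_{hh}(t)/p_{hh}(t)} .\tag{13}$$

Suppose that $S_t$ contains both words. Let $c'$ be their overlap in $M(t)$, and put

$$u=(1-\eta)\sqrt{p_{hh}(t-1)\,p_{ii}(t-1)},\qquad u'=\eta\sqrt{M_{hh}(t)M_{ii}(t)} .$$

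Then $p_{hi}(t)=uc_{t-1}+u'c'$, while the Cauchy–Schwarz inequality gives $\sqrt{p_{hh}(t)p_{ii}(t)}\ge u+u'$. Hence

$$c_{t-1}-c_t\ge\frac{u'}{u+u'}\,(c_{t-1}-c')\ge0 .$$

If $M_{hi}(t)>0$, the inequality $c'\le c_{t-1}$ gives

$$\frac{u'}{u+u'}\ge\frac{u'c'}{uc_{t-1}+u'c'}=\frac{\eta M_{hi}(t)}{p_{hi}(t)} .$$

Define $y_t=\eta M_{hi}(t)^2/p_{hi}(t)$, with $y_t=0$ when $M_{hi}(t)=0$. Since $p_{hi}(t)\ge\eta M_{hi}(t)$, we have $0\le y_t\le1$. Using Eq. (12), we find that at every trial

$$1-c_t\ge(1-c_{t-1})(1+y_t).\tag{14}$$

Suppose that $c=c_{t_0}<1$ at some time $t_0$. Iterating Eq. (14) gives $\prod_{t>t_0}(1+y_t)\le1/(1-c)$. This product is at least $1+\sum y_t$. It is also at least $2^{\sum y_t}$, because $1+y\ge2^y$ on $[0,1]$. We thus have two upper bounds on $\sum_{t>t_0}y_t$.

On the other hand, the inequality $M^2/p\ge2M-p$ and Eq. (3) give

$$y_t\ge2\eta M_{hi}(t)-\eta\,p_{hi}(t)=\eta M_{hi}(t)-(1-\eta)\big[p_{hi}(t-1)-p_{hi}(t)\big].$$

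The last term telescopes, and we arrive at the error budget

$$\eta\sum_{t>t_0}M_{hi}(t)\ \le\ (1-\eta)\,p_{hi}(t_0)+\min\left\{\frac{c}{1-c},\ \log_2\frac1{1-c}\right\}.\tag{15}$$

Once an overlap is below 1, the expected number of future confusions of that pair is bounded, whichever scenes follow.

### C. Learning the whole lexicon with arbitrary sampling

We return to the constant initial condition and assume $p_0\le\eta/(4kN^2)$. All confidences are then at most 1 at all times. Fix a word $h$ and let $t_h$ be the first trial that contains it. If there is no such trial, then $L_h=0$.

Consider first one of the at most $C$ other objects $i\in S_{t_h}$. It contributes to $L_h$ only after the first trial $t_0$ that separates it from $h$. By Eqs. (8) and (13),

$$c_{hi}(t_0)\le\sqrt{1-\eta/k}\le1-\frac{\eta}{2k}.$$

By Eq. (15), its contribution to $\eta L_h$ is at most $1+\log_2(2k/\eta)=\log_2(4k/\eta)$.

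Consider next an object $i\notin S_{t_h}$. Up to time $t_h$ it has never appeared with $h$, so $p_{hi}(t_h)=p_0(1-\eta)^{t_h}\le p_{ii}(t_h)$. Also $p_{hh}(t_h)\ge\eta/k$ by Eq. (8). Therefore

$$c_{hi}(t_h)^2\le\frac{kp_0}{\eta}\le\frac1{4N^2}.$$

By Eq. (15), each such object contributes at most $2/N$ to $\eta L_h$. Together they contribute at most $2\le\log_2(4k/\eta)$. Adding the two kinds of contributions proves our main result.

**Theorem 1.** *Let $0<\eta<1$ and $0<p_0\le\eta/[4(C+1)N^2]$. For every sequence of scenes of size at most $C+1$ and every word $h$, the learner (3) satisfies*

$$L_h\ \le\ \frac{C+1}{\eta}\,\log_2\frac{4(C+1)}{\eta}.\tag{16}$$

*Its expected lifetime number of errors on $h$ exceeds that of the ideal learner by at most this amount.*

The bound does not involve the size of the lexicon, the word frequencies or the duration of learning. It holds for each individual sequence, so it covers random, deterministic and Zipfian sampling, as well as correlated or adversarial scenes. The example in Sect. II shows that no such bound holds for the unconstrained learner.

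The veto is needed only during learning. Suppose that $h$ occurs infinitely often and is tested alone against all $N$ objects by Weber's rule, as in Ref. [4]. The test probabilities are a weighted average of the initial row and the past rows $M_{h\cdot}(t)$. The weight of the initial row tends to zero, and the occurrence $j$ places before the latest has weight at most $(1-\eta)^j$. Since $L_h$ is finite, the test accuracy tends to the ideal value $1/|K_h(\infty)|$.

### D. Learning the whole lexicon by rehearsal

The learner of Ref. [4] records plain counts, so that $p_{hi}$ is the number of scenes containing both $h$ and $i$. Suppose that every word has occurred. The count matrix is the Gram matrix of the occurrence patterns of the words. It is therefore admissible, and $c_{hi}<1$ exactly when $h$ and $i$ have been separated.

In a round of *rehearsal* the learner retrieves the whole lexicon under the veto, and replaces its confidences by the retrieval probabilities: $p(r)=M[p(r-1)]$. No data are consulted. Without the veto, a round would merely normalize the rows. More generally, any competition that only rescales rows and columns preserves the ratios $p_{hi}p_{ih}/(p_{hh}p_{ii})$, and so cannot remove an overlap.

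Rehearsal is the case $\eta=1$ of Sect. III B, so Eq. (15) bounds its errors. To bound its duration, put

$$R_h(r)=\sum_{i\ne h}c_{hi}(r),\qquad \kappa=1-\max_{i\ne h}c_{hi}(0),$$

and assume $\kappa>0$. Write $R=R_h(r)$ and $m_h=p_{hh}(r)$. Summing each of the two bounds in Eq. (12) over $i\ne h$ gives

$$R_h(r-1)-R\ \ge\ \kappa\max\left\{\frac{m_hR}{2},\,1-m_h\right\}\ \ge\ \frac{\kappa R}{R+2}.$$

If $R>0$, it follows that

$$3\ln\frac{R_h(r-1)}{R}\ge3\ln\left(1+\frac{\kappa}{R+2}\right)\ge\frac{2\kappa}{R+2}.$$

So $R_h+3\ln R_h$ falls by at least $\kappa$ in each round, as long as $R_h$ is positive. The error probability $1-m_h$ is at most $R_h(r)$, because $p_{hi}(r)\le c_{hi}(r)$ for $r\ge1$. We have proved the following.

**Theorem 2.** *Start rehearsal from an admissible matrix with overlaps $c_{hi}$. Whenever $c_{hi}<1$,*

$$\sum_{r\ge1}p_{hi}(r)\le\frac{c_{hi}}{1-c_{hi}} .\tag{17}$$

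*If $\kappa>0$ and $0<\epsilon<R_h(0)$, the error probability of word $h$ is at most $\epsilon$ in all rounds*

$$r\ge\frac{R_h(0)+3\ln[R_h(0)/\epsilon]}{\kappa}.\tag{18}$$

For a count matrix, objects in the same class have equal columns. Equation (17) then shows that row $h$ of $p(r)$ converges to the uniform distribution on the class of $h$. *Rehearsal recovers the exact Bayesian posterior from the counts of any corpus.* Moreover $c_{hi}\le p_{hi}(1/p_{hh}+1/p_{ii})/2$, so the average of $R_h(0)$ over the words is at most $C$, whatever their frequencies.

These bounds are sharp. Consider the uniform matrix $cJ+(1-c)I$ with $0<c<1$, and call $D=(N-1)c$ its effective number of confounders. Its accuracy under Weber's rule is $1/(1+D)$. Up to scale, uniformly sampled scenes of size $C+1<N$ produce this matrix in the long run, with $D=C$.

Put $z=1/c-1$ and $e_N(z)=\sum_{j=0}^Nz^j/j!$. Expanding in powers of $1-c$ shows that the permanent equals $N!\,c^Ne_N(z)$. One round of rehearsal thus gives another uniform matrix, with diagonal entry

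$$m=\frac{e_{N-1}(z)}{Nc\,e_N(z)}<\frac1D .\tag{19}$$

The new number of confounders is $D'=1/m-1>D-1$.

To find the large-$N$ limit, note that $m=(1+1/z)\langle j\rangle/N$, where $j\in\{0,\dots,N\}$ has weights $z^j/j!$. Consecutive weights have ratio $z/j$. If $D\to D_\infty>0$ as $N\to\infty$, then $j/N$ therefore concentrates at $\min\{1,1/D_\infty\}$, and so $D'\to\max\{D_\infty-1,0\}$. The same conclusion holds for $D_\infty=0$, since $D'\le D$. By induction,

$$\lim_{N\to\infty}D(r)=\max\{C-r,\,0\}.\tag{20}$$

Each round removes exactly one confounder. The accuracy passes through $1/(C+1),\,1/C,\,\dots,\,1/2,\,1$, so a single use of mutual exclusivity helps little when $C$ is large, whereas $C$ uses compensate completely. The errors of these $C$ rounds add up to $C-\sum_{j=1}^C1/j$ per word. In the same limit, Eq. (17) allows $C$ errors and Eq. (18) allows $C+3\ln(C/\epsilon)$ rounds. The leading constants in both bounds are therefore optimal.

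The learner may also rehearse scene by scene, which avoids retrieving $N$ words at once. Let one sweep replace $p$ by the sum of the matrices (2) over all scenes of the corpus. This is batch EM for one-to-one alignment, up to an irrelevant row normalization. By the Cauchy–Schwarz inequality, each new overlap is at most the largest $c'$ among the scenes containing the pair, and it is zero if there are none. Equations (8) and (12) then show that each sweep divides $c_{hi}/(1-c_{hi})$ by at least $1+1/k$ for every separated pair. This procedure therefore also converges to the posterior on every corpus, at a geometric rate.

## IV. Effects of forgetting and noise

### A. Learning without forgetting

Proportional decay has no effect on the accuracy $1/(C+1)$ of a learner who only counts. Together with mutual exclusivity, however, it changes the learning time exponentially.

Normalize the uniform matrix with $D=C$ to unit row sums, and let round $r$ of rehearsal use Eq. (3) with weight $\eta_r$. Let $x_r$ be the diagonal entry, so that $x_0=1/(C+1)$. Equation (19) reads $m<x/(1-x)$. As long as $x_{r-1}\le1/2$, it gives

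$$\frac1{x_r}\ge\frac1{x_{r-1}}-\frac{\eta_r}{1-x_{r-1}+\eta_rx_{r-1}}\ge\frac1{x_{r-1}}-2\eta_r .$$

Reaching $x_r\ge1/2$ therefore requires $\sum_{j\le r}\eta_j\ge(C-1)/2$. A learner who never forgets adds $M$ to its stored counts. If these have row sum $B$, then $\eta_j=1/(B+j)$, and the number of rounds must satisfy

$$r\ge B\left(e^{(C-1)/2}-1\right).\tag{21}$$

With $\eta=1$ and large $N$, by contrast, $C$ rounds suffice. This is a rigorous counterpart, for proportional decay, of the benefit of forgetting observed in Ref. [4].

Forgetting is nevertheless not needed for eventual success. Consider arbitrary scenes and the rule $p(t)=p(t-1)+M(t)$, with any $p_0>0$. Up to an overall scale this is Eq. (3) with $\eta=1/(t+1)$. The one-trial estimates (13) and (14) still apply, so overlaps never increase, and a separating trial makes the overlap smaller than 1.

Call a pair *active* if it is separated at some time and occurs together infinitely often. After a finite time, any two words in a scene either form an active pair or are never separated. It suffices to show that $\sum_tM_{hi}(t)<\infty$ for each active pair.

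Let $n_{hi}(t)$ count the joint occurrences of such a pair. By Eq. (8), both $p_{hh}(t)$ and $p_{ii}(t)$ are at least $n_{hi}(t)/k$. At a joint occurrence put $b_t=c'/c_{hi}(t-1)$ and $\alpha_h=M_{hh}(t)/p_{hh}(t-1)$, and define $\alpha_i$ likewise. Both $\alpha_h$ and $\alpha_i$ tend to zero. In this trial $\ln p_{hi}$ grows by

$$\ln\left(1+b_t\sqrt{\alpha_h\alpha_i}\right)\le b_t\,\frac{\alpha_h+\alpha_i}{2},$$

while $\ln\sqrt{p_{hh}p_{ii}}$ grows by $(1-o(1))(\alpha_h+\alpha_i)/2$. Other trials leave $p_{hi}$ fixed and do not lower the diagonal. If $\limsup b_t<\theta<1$, we thus have $p_{hi}=O\big((p_{hh}p_{ii})^{\theta/2}\big)$, and hence

$$c_{hi}(t)=O\left(n_{hi}(t)^{\theta-1}\right).\tag{22}$$

Equations (8) and (12) give $1/b_t\ge1+[1-c_{hi}(t-1)]/k$, so some $\theta<1$ is available. All active overlaps therefore tend to zero.

We now improve $\theta$. Let $A$ be the matrix of overlaps in $S_t$ at time $t-1$, and let $\mu_t$ be its largest entry on an active pair. By Eq. (2),

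$$b_t=\frac{\operatorname{per}A(h|i)}{\sqrt{\operatorname{per}A(h|h)\operatorname{per}A(i|i)}} .$$

The denominator is at least 1. A permutation that sends $h$ out of its final class must send some other word into that class. For large $t$, every term of the numerator thus contains an active overlap, and so $b_t\le(k-1)!\,\mu_t\to0$.

We may therefore take $\theta=1/4$ in Eq. (22). Finally,

$$M_{hi}(t)\le b_t\,c_{hi}(t-1)\le(k-1)!\,\mu_t^2 .$$

The sum of $\mu_t^2$ is finite, since each of the finitely many active pairs contributes $O(n^{-3/2})$ at its $n$th joint occurrence.

**Theorem 3.** *Without forgetting, $L_h$ is finite for every $p_0>0$, every sequence of scenes and every word.*

The unconstrained learner without forgetting fails in this sense even on random data. It has $W_{hi}\ge p_0/(kp_0+t)$ at every joint occurrence. Suppose that the scenes are independent and identically distributed, and that joint occurrence and separation of $h$ and $i$ both have positive probability. Its sum (4) then diverges almost surely.

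### B. Learning with out-of-context words

We turn to the noisy scenario of Refs. [4,18], in which each trial presents a single word, and we allow unequal object frequencies. Trials are independent, and word $h$ is uttered with probability $f_h>0$. Its referent is then present with probability $\rho_h$, and object $i\ne h$ with probability $q_i>0$. We assume only that $\rho_h>q_h$: an object is more likely to be present when it is named.

The counts divided by $t$ converge almost surely to

$$P_{hi}=f_h\,(1+d_h\delta_{hi})\,q_i,\qquad d_h=\rho_h/q_h-1>0 .$$

Up to row and column factors this is $J+\operatorname{diag}(d)$, which is admissible with all overlaps below 1. By Theorem 2, rehearsal started at $P$ converges to the identity matrix.

This convergence is stable. For a doubly stochastic $Q$, let $E(Q)=\sum_{h\ne i}Q_{hi}$. If $E(Q)\le1/2$, each permutation other than the identity has at most $4E(Q)^2$ times the weight of the identity. With $\delta=1/(8N\cdot N!)$, it follows that

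$$E(M[Q])\le4N\cdot N!\,E(Q)^2\le E(Q)/2\qquad\text{whenever } E(Q)\le\delta .\tag{23}$$

Given $\epsilon\in(0,1)$, choose $r$ such that $r$ rounds started at $P$ reach $E<\epsilon\delta$. The map $M$ is continuous at matrices with positive permanent. The same is therefore true from every starting matrix near $P$, and Eq. (23) completes the convergence.

The argument also covers a learner who has access only to its own sampled choices. Let each round replace $M$ by the average of $n$ independently drawn interpretations. As $t,n\to\infty$, round $r$ has $E<\epsilon\delta$ with probability tending to 1. From then on, Eq. (23) holds in conditional expectation until $E$ exceeds $\delta$. The maximal inequality for nonnegative supermartingales bounds the probability of that event by $\epsilon$. Otherwise $E\to0$ almost surely, and $E$ eventually vanishes because it is a multiple of $1/n$.

**Theorem 4.** *Suppose that $\rho_h>q_h$ for all $h$. Almost surely, for all sufficiently large $t$, rehearsal started from the counts converges to the correct lexicon. If each round uses $n$ sampled interpretations, the probability of reaching the correct lexicon tends to 1 as $t,n\to\infty$.*

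In Ref. [4] the referent is missing with probability $\gamma$, so that $\rho_h=1-\gamma$ and $q_i=(C+\gamma)/(N-1)$. The condition $\rho_h>q_h$ is then precisely

$$\gamma<\gamma_c=1-\frac{C+1}{N}.$$

With mutual exclusivity, Weber's law does not lower the critical noise. Theorem 4 also applies when a common object accompanies a word more often than its referent does, $q_i>\rho_h$. In that case the learner who discriminates perfectly and picks the largest count converges to a wrong answer.

## V. Discussion

We have taken Weber's rule, the noise model and the motivating conjecture from Ref. [4]. Our contribution is a proof that mutual exclusivity can do what that conjecture asks of it. With the veto, a learner restricted to ratio choices makes only a bounded number of errors per word beyond those of the ideal learner, on every sequence of scenes. Without the veto, the same learner can err forever.

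This role of mutual exclusivity differs from the one studied in Refs. [7,8]. There a learned word eliminates a candidate meaning of another word. Here the constraint acts before any word is learned: even when every word has accuracy $1/(C+1)$, it amplifies the small advantage of the correct referents. Positive semidefiniteness guarantees that the amplification always points in the right direction.

That property cannot be replaced by the weaker requirement that each referent have the largest confidence. Take the $4\times4$ matrix with unit diagonal, entries $\xi<1$ in positions $12,21,23,31,14,42$, and zeros elsewhere. One round changes the ratio $p_{12}p_{21}/(p_{11}p_{22})$ from $\xi^2$ to $(\xi^2+\xi^3)^2$, which exceeds 1 when $\xi$ is close to 1. Our explicit bounds therefore concern noiseless scenes in which words and objects are presented together. For single-word or noisy trials we have proved convergence, but no useful bound on the amount of data required.

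Two further restrictions should be kept in mind. Theorems 1–3 use graded reinforcement, and only Theorem 4 treats sampled choices. Our forgetting is also proportional, whereas that of Ref. [4] is subtractive.

Whether people use mutual exclusivity in this way is an experimental question, and the model suggests a test. Once a group of words has been separated from one another, presenting that whole group together again carries no information about the pairing. The unconstrained learner gains nothing within the group from such trials, and a learner who counts and applies Weber's rule gets worse. By Eq. (15), a learner with the veto approaches perfect accuracy on them.
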